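# Offline Flash Caching with Polynomial Damage: One Spare Slot Separates Hardness from Constant Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**—A write to a flash cache causes damage that grows with the retention time programmed for it. We study how to minimize this damage under a budget on cache misses. The request string, of length $T$, is known in advance. Files have unit size, every miss is written, and the damage of a write is a fixed polynomial of degree $d$ with nonnegative coefficients and no constant term.

For $d\ge2$, we show that the least damage among miss-optimal schedules is NP-hard to approximate within $T^{d-1-\varepsilon}$. If $T^\gamma$ extra misses are allowed, where $0\le\gamma<1$, the approximation exponent is exactly $(1-\gamma)(d-1)$ unless P = NP. Extra space has a much stronger effect. With room for *one* more file and no extra miss, a randomized polynomial-time policy comes within a factor depending only on $d$ of the optimum for the original cache. With $O(\varepsilon^{-(2d+3)})$ spare slots, the factor is $1+\varepsilon$.

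## I. Introduction

Flash cells wear out faster when they are programmed to hold data for longer. A flash cache can therefore save wear by giving its files short retention times, at the risk of missing on files that have expired.

Shukla and Abouzeid [1] turned this trade-off into a caching problem. In its offline form, a write with retention $R$ costs $f(R)$ for a convex function $f$. The aim is to minimize the total cost without missing more often than Belady's Farthest in Future (FiF) policy [2]. Their policy, DARE, follows the evictions of FiF and ends each retention at the last request that it serves.

Theorem 1 of [1] asserts that DARE is optimal among all miss-optimal schedules. This assertion fails on a string of six requests, and on longer strings DARE can lose a factor of order $T^{d-1}$ (Example 1). Two schedules with the same number of misses may group their hits into writes of very different lengths.

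We ask what must be conceded in order to compute a schedule of nearly least damage. An operator can tolerate some more misses, or can set aside a little more flash. *How much of either is needed?*

Our first contribution (Section III) settles the question for misses. For $d\geq 2$ and $0\le\gamma<1$, the best polynomial-time approximation ratio with $T^\gamma$ extra misses has exponent $(1-\gamma)(d-1)$, unless P = NP. In particular, a constant ratio remains NP-hard with $T^{0.99}$ extra misses.

Our second and main contribution (Section IV) is that one spare cache slot suffices for a constant ratio, with no extra miss. The constant depends on $d$, but not on the cache size, the number of files, the miss budget or $T$. By the first result, the number of spare slots cannot be reduced.

Our third contribution (Section V) brings the ratio down to $1+\varepsilon$ with a number of spare slots that depends only on $d$ and $\varepsilon$. In all three results, the benchmark is the best schedule for the original cache size and the original miss budget.

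## II. Preliminaries

In this section we fix the model, state three lemmas used throughout, and discuss related work.

### A. Model assumptions

One unit-size file is requested at each time $t=1,\dots,T$. The cache is initially empty and has $B$ slots, where $B$ is part of the input. Files are written only on misses, and every miss is written. A write at time $t$ with retention $R\ge1$ holds the file through time $t+R-1$, unless the file is evicted earlier. Its damage is
$$f(R)=a_1R+\dots+a_dR^d,\qquad a_i\ge0,\quad a_d>0,$$
where the coefficients are fixed rationals. For $\lambda\ge1$,
$$f(R)+f(R')\le f(R+R'),\quad f(\lambda R)\le\lambda^df(R),\quad f\Big(\sum_{i=1}^jR_i\Big)\le j^{d-1}\sum_{i=1}^jf(R_i).\tag{1}$$
Constants in $O(\cdot)$ depend only on $d$.

A *gap* $g=(g^-,g^+)$ is a pair of successive request times of one file. It *covers* the times strictly between them. Let $G$ be the set of gaps. A gap is *cut* if its second request is a miss, and *kept* otherwise.

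Retention beyond the last request served is useless, so we identify a *schedule* with its set $S$ of cut gaps. The schedule fits in the cache exactly when each time is covered by at most $B-1$ kept gaps. Its number of misses is $|S|$ plus the number of distinct files. A miss budget is thus an integer bound $K$ on $|S|$. We assume that $K$ is at least the number of cuts made by FiF.

The cuts split the requests of each file into *runs*, one for each write. A run from time $t$ to time $t'$ has length $t'-t+1$. The damage $D(S)$ is the sum of $f(\text{length})$ over all runs. By (1), adding cuts never increases it. We write $\mathrm{OPT}(B,K)$ for the least damage with $B$ slots and at most $K$ cuts.

### B. Cost of a fractional schedule

For $x\in[0,1]^G$, put $y_g=1-x_g$, and call $x(W)=\sum_{g\in W}x_g$ the *mass* of $W$. Define
$$P(B,K)=\Big\{x\in[0,1]^G:\ x(G)\le K,\ \sum_{g\text{ covers }t}y_g\le B-1\text{ for all }t\Big\}.$$
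The integer points of $P(B,K)$ are the feasible schedules.

A *chain* is a nonempty set $W$ of consecutive gaps of one file. If its requests are at times $t_0<\dots<t_j$, its length is $\operatorname{len}W=t_j-t_0+1$. Put $w_g=f(\operatorname{len}\{g\})$ and $c_{\{g\}}=w_g-2f(1)$. For $j\ge2$, put
$$c_W=f(t_j-t_0+1)-f(t_j-t_1+1)-f(t_{j-1}-t_0+1)+f(t_{j-1}-t_1+1).$$
The *fractional damage* is
$$\Phi(x)=Tf(1)+\sum_{\text{chains }W}c_W\max\{0,1-x(W)\}.$$
For a chain $U$, we define $D_U$ and $\Phi_U$ in the same way, using only the requests of $U$ at their original times.

To draw a *systematic sample* of $x$ on a chain, lay half-open intervals of lengths $x_g$ end to end. Choose $\theta$ uniformly in $[0,1)$, and cut the gaps whose intervals meet $\theta+\mathbb Z$. Each subchain $W$ receives $\lfloor x(W)\rfloor$ or $\lceil x(W)\rceil$ cuts.

**Lemma 1.** *The following hold.*

*(a) The function $\Phi$ is nonincreasing and equals $D$ at integer points. A minimizer over $P(B,K)$ can be found in polynomial time, and its value is at most $\mathrm{OPT}(B,K)$.*

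*(b) A systematic sample $S$ on a chain containing $U$ has $\mathbb E D_U(S)=\Phi_U(x)$.*

*(c) We have $\sum_{g\in U}y_gw_g\le2\Phi_U(x)$ and $\sum_{g\in G}y_gw_g\le2\Phi(x)$. For any family of disjoint chains, $\sum_U\Phi_U(x)\le2\Phi(x)$.*

*(d) If $x(U)<2$, then every $S\subseteq G$ satisfies*
$$D_U(S)\le 2\cdot7^d\Big(\Phi_U(x)+\max_{g\in U\setminus S}w_g\Big),$$
*where an empty maximum is zero.*

*Proof.* See Appendix A.

### C. Restoring feasibility

Our policies modify $x$ into a vector $z$ of lower bounds, in which $z_g=1$ forces a cut. The next lemma tells when such bounds can be met within the miss budget.

A *window* is an interval $J\subseteq[0,T+1]$ with integer endpoints. A gap *lies in* $J$ if $[g^-,g^+]\subseteq J$. The *excess* $e(J)$ is the sum of $z_g-x_g$ over the gaps lying in $J$.

**Lemma 2.** *Let $x\in P(B,K)$, $z\in[0,1]^G$ and $s\ge0$. Suppose that either*

1. *$e(J)\le s$ for all windows, and $e(J)\le0$ for the windows that start at $0$; or*
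2. *$e(J)\le s/2$ for all windows, and $e([0,T+1])\le0$.*

*Then some $x'\ge z$ lies in $P(B+s,K)$, and it can be found in polynomial time.*

The miss budget can make $P(B,K)$ nonintegral. For linear costs, this loses only a constant factor.

**Lemma 3.** *Given $x\in P(B,K)$ and weights $\omega_g\ge0$, one can find in polynomial time a schedule $S\in P(B,K)$ that cuts every gap with $x_g=1$ and satisfies*
$$\sum_{g\notin S}\omega_g\le12\sum_g\omega_gy_g.$$

*Proofs.* See Appendix A.

### D. Summary of prior work

López-Ortiz and Salinger [3] minimize a linear combination of misses and cache occupancy by weighted interval scheduling. Their method solves the case $d=1$ with the budget of FiF. The gap and flow description of offline caching is standard; see also [4]. For $d\ge2$, the cost of keeping a gap depends on which neighboring gaps are kept, so the objective is no longer a flow cost.

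Cheng et al. [5] study offline flash caching with the aim of reducing erasures. Gopalan et al. [6] consider expiration times that come with the data. Offline caching is known to be NP-hard with unequal file sizes [7], [8] and with writeback costs [9]. Our hardness proof uses neither feature, although it shares with [7], [8] the encoding of a graph problem by gaps. We know of no earlier hardness or approximation result for the offline problem of [1] with $d\ge2$.

Several of our tools have precedents. Systematic sampling is due to Madow [10], and the optimality of evenly spread sequences for costs of this kind goes back to Hajek [11]. Sampling followed by deletion is a familiar way to pack intervals [12]. Patching two adjacent vertices to meet a budget appears in [13]. The new step is the rounding of Section IV, which forces frequent cuts in every file while using one spare slot in total.

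## III. Flash-aware Offline Caching without Spare Slots

We first show that following FiF can be costly. We then determine what any polynomial-time policy can guarantee.

### A. DARE is not optimal

**Example 1.** Let $B=2$, and consider the string
$$a,\ c_1,\dots,c_{T-5},\ b,\ e,\ a,\ b,$$
in which different symbols denote different files. There are two gaps. Both cover the request for $e$, so at most one can be kept. FiF keeps the gap of $a$, because it ends first.

| Gap kept | Misses | Damage |
|---|---|---|
| $a$ (DARE) | $T-1$ | $f(T-1)+(T-2)f(1)$ |
| $b$ | $T-1$ | $f(4)+(T-2)f(1)$ |

For $T=6$ and $f(R)=R^2$, the damages are $29$ and $20$. As $T$ grows, their ratio has order $T^{d-1}$. This contradicts Lemma 3 and Theorem 1 of [1]. A spare slot does not repair DARE, since it still keeps the gap of $a$.

### B. Extra misses versus damage

**Theorem 1.** *(a) For every integer $0\le r<T$, a schedule in $P(B,K+r)$ with damage*
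$$O\big((T/(r+1))^{d-1}\big)\cdot\mathrm{OPT}(B,K)$$
*can be found in polynomial time.*

*(b) Fix $f$ with $d\ge2$, and fix $0\le\gamma<1$ and $\varepsilon>0$. It is NP-hard to find a schedule with $B$ slots, at most $K+T^\gamma$ cuts, and damage at most*
$$T^{(1-\gamma)(d-1)-\varepsilon}\cdot\mathrm{OPT}(B,K).$$
*This holds even when $K$ is the number of cuts made by FiF.*

*Proof.* See Appendix B.

In the reduction, a nearly miss-optimal schedule must select the same $k$ vertices of a graph for long periods. If those vertices span an edge, some file is retained for a very long time.

## IV. Flash-aware Offline Caching with One Spare Slot

Lemma 3 controls the cost of individual kept gaps, but it may keep many consecutive gaps of one file. We prevent this by forcing certain cuts, which we call *pins*. By Lemma 2, the pins are affordable if every window has excess at most one and the windows starting at $0$ have none.

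### A. The policy

The input is a point $x\in P(B,K)$.

**(I) Units and centers.** Scan the gaps of each file in order, and close a *unit* as soon as its mass reaches $1$. Such a unit is *complete* and has mass in $[1,2)$. A file may end with one incomplete unit.

A complete unit $U$ is a *peak* if it has a complete neighbor on each side, both of length at most $2\operatorname{len}U$. These neighbors are its *flanks*. Choose a maximal family of peaks whose triples of units are disjoint, and call the chosen peaks *centers*. For a center $U$, let $I_U$ be the window from the first to the last request of its triple. Let $h$ be a longest gap of $U$, and put $\alpha_U=\min\{1,2y_h\}$.

**(II) Making room.** Define
$$z^0_g=\begin{cases}x_g^2&\text{if $g$ belongs to a center},\\(1-\alpha_U)x_g&\text{if $g$ belongs to a flank of the center $U$},\\x_g&\text{otherwise}.\end{cases}$$
A gap of a center has been lowered by $v_g=x_gy_g$. Pinning it would raise it by its *size* $\sigma_g=1-x_g^2$. Note that
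$$\sigma_g\le\min\{1,2y_g\},\qquad x_g\sigma_g\le2v_g.\tag{2}$$
For a window $I$, let $v(I)$ be the sum of $v_g$ over the center gaps, of all files, that lie in $I$.

**(III) Marking.** A gap $g$ of a center $U$ is a *candidate* if $\sigma_g\le\alpha_U$. Mark each candidate independently with probability $x_g/64$. Let $\sigma(I,g)$ be the total size of the marked gaps other than $g$ that lie in $I$.

**(IV) Testing.** A candidate $g$ of $U$ *passes* if both of the following hold:

- **(T1)** $\sigma(I,g)\le(1+v(I))/2$ for every window $I\subseteq I_U$ that contains $[g^-,g^+]$ and shares an endpoint with it;
- **(T2)** $\sigma(I,g)\le v(I)$ for $I=[g^-,g^+]$.

In every center that has a marked, passing candidate, pin the first such candidate. Obtain $z$ from $z^0$ by setting $z_g=1$ on the pins.

**(V) Completion.** For each unit $U$, count the centers of its file that follow $U$, stopping before the first pinned one. Count the centers that precede $U$ in the same way. Let $N_U$ be one plus the sum of the two counts.

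Find $x'\ge z$ in $P(B+1,K)$. Apply Lemma 3 to $x'$ with weights $\omega_g=N_U^dw_g$ for $g\in U$, and return the resulting schedule.

### B. The policy has constant ratio

The flanks pay for a pin in every window that extends beyond its triple. The tests therefore need to inspect only $I_U$, and this makes different centers of one file independent.

**Lemma 4.** *For every outcome of the marking, $z$ satisfies condition 1 of Lemma 2 with $s=1$. Hence step (V) is always possible.*

**Lemma 5.** *Each center receives a pin with probability at least $1/256$. For the centers of any one file, these events are independent.*

In Section V we will need to control the damage of a chosen set of files, so we state the cost bound in that form.

**Lemma 6.** *Let $M$ be a set of files, and in step (V) set $\omega_g=0$ for the files outside $M$. The expected damage of the files in $M$ is at most $O(1)$ times their contribution to $\Phi(x)$.*

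**Theorem 2.** *There is a constant $C_d$, depending only on $d$, such that a schedule in $P(B+1,K)$ with damage at most $C_d\,\mathrm{OPT}(B,K)$ can be found in expected polynomial time.*

*Proofs.* See Appendix C.

## V. Flash-aware Offline Caching with a Constant Number of Spare Slots

A systematic sample has exactly the right expected damage, but it may violate both the capacity and the budget. We now pin almost all of such a sample, and leave the remainder to the policy of Section IV.

### A. The policy

Let $x$ minimize $\Phi$ over $P(B,K)$. Fix an integer $q\ge8$, and put
$$\delta=q^{-d},\qquad V=8q^{2d+2},\qquad v_g=x_gy_g\ \text{ for every gap } g.$$
If $\sum_gv_g\le V$, a direct sample suffices; Appendix D describes it. Otherwise, proceed as follows.

**(I) Blocks.** Form units as before, and number them along each file. Choose a residue $i$ modulo $q$ such that

- the units with numbers congruent to $i-1$, $i$ or $i+1$ carry at most a fraction $4/q$ of $\sum_U\Phi_U(x)$; and
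- the units with numbers congruent to $i$ carry at most half of $\sum_gv_g$.

Such a residue exists, because the sum of these two fractions averages $4/q$. The complete units with numbers congruent to $i$ are *separators*. The maximal chains of remaining gaps are *blocks*. A block has at most $q$ units, and hence mass below $2q$.

**(II) Sampling.** Independently for each block $b$, draw a systematic sample $S_b$. Independently again, *release* each block with probability $\delta$.

For a window $J$, let $X_b(J)$ be the sum of $y_g$ over the gaps of $S_b$ lying in $J$, or zero if $b$ has just been released. Let $Y_b(J)$ be the sum of $x_g$ over the gaps of $b\setminus S_b$ lying in $J$. These values are not updated later.

**(III) Testing.** Also release $b$ if there are a gap $g\in S_b$ and a window $J$ ending at $g^+$ such that
$$\sum_{b'\ne b}\big(X_{b'}(J)-Y_{b'}(J)\big)>V.\tag{3}$$
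Pin the sampled gaps of all unreleased blocks. Set $z_g=1$ on pins, and $z_g=0$ on the unsampled gaps of all blocks. Set $z_g=x_g$ elsewhere. If $e([0,T+1])>0$, the attempt fails.

**(IV) Completion.** Find $x'\ge z$ in $P(B+2V+4q,K)$. Split the files at the pins, treat the resulting *segments* as distinct files, and subtract the number of pins from $K$. Call a segment *unsettled* if it contains a gap of a separator or of a released block. Apply the policy of Section IV to $x'$, with $M$ the set of unsettled segments.

### B. The policy is nearly optimal

**Theorem 3.** *For every $0<\varepsilon\le1$, there is $s=O(\varepsilon^{-(2d+3)})$ such that a schedule in $P(B+s,K)$ with damage at most $(1+\varepsilon)\,\mathrm{OPT}(B,K)$ can be found in expected time polynomial in the input size and $1/\varepsilon$.*

*Proof.* See Appendix D.

## VI. Conclusions

For offline caching of unit-size files with polynomial damage of degree at least two, extra misses and extra space have very different computational value. A constant approximation is NP-hard with $T^\gamma$ extra misses for every fixed $\gamma<1$, and it becomes possible with one spare slot.

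Our constants are large, and we have not tested the policies on traces. We leave open the best ratio for a given number of spare slots. In particular, we do not know whether a fixed number of them permits damage at most $\mathrm{OPT}(B,K)$ in polynomial time.

## References

[1] S. Shukla and A. A. Abouzeid, "Optimal storage aware caching policies for content-centric clouds," arXiv:1606.06339, 2016.

[2] L. A. Belady, "A study of replacement algorithms for a virtual-storage computer," *IBM Systems Journal*, 1966.

[3] A. López-Ortiz and A. Salinger, "Minimizing cache usage in paging," *WAOA*, 2012.

[4] D. S. Berger, N. Beckmann and M. Harchol-Balter, "Practical bounds on optimal caching with variable object sizes," *Proc. ACM Meas. Anal. Comput. Syst.*, 2018.

[5] Y. Cheng et al., "Erasing Belady's limitations: In search of flash cache offline optimality," *USENIX ATC*, 2016.

[6] P. Gopalan, H. Karloff, A. Mehta, M. Mihail and N. Vishnoi, "Caching with expiration times for Internet applications," *Internet Mathematics*, 2005.

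[7] M. Chrobak, G. J. Woeginger, K. Makino and H. Xu, "Caching is hard—even in the fault model," *Algorithmica*, 2012.

[8] L. Folwarczný and J. Sgall, "General caching is hard: Even with small pages," arXiv:1506.07905, 2015.

[9] N. Beckmann, P. B. Gibbons, B. Haeupler and C. McGuffey, "Writeback-aware caching," *SPAA* (brief announcement), 2019.

[10] W. G. Madow, "On the theory of systematic sampling, II," *Annals of Mathematical Statistics*, 1949.

[11] B. Hajek, "Extremal splittings of point processes," *Mathematics of Operations Research*, 1985.

[12] G. Calinescu, A. Chakrabarti, H. Karloff and Y. Rabani, "An improved approximation algorithm for resource allocation," *ACM Transactions on Algorithms*, 2011.

[13] A. Berger, V. Bonifaci, F. Grandoni and G. Schäfer, "Budgeted matching and budgeted matroid intersection via the gasoline puzzle," *Mathematical Programming*, 2011.

## Appendix A: Proofs of Lemmas 1–3

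### Proof of Lemma 1

Superadditivity and convexity give $c_W\ge0$. By telescoping, every chain $U$ satisfies
$$f(\operatorname{len}U)=(|U|+1)f(1)+\sum_{W\subseteq U}c_W.$$
Thus $D(S)$ is $Tf(1)$ plus the sum of $c_W$ over the chains that avoid $S$. There are $O(T^2)$ chains, so minimizing $\Phi$ is a linear program of polynomial size. This proves (a).

A systematic sample avoids $W$ with probability $\max\{0,1-x(W)\}$, which proves (b). For (c), use $y_gw_g\le c_{\{g\}}y_g+2f(1)$, and note that a request belongs to at most two chains of a disjoint family.

For (d), single out the gaps at which the running mass of $U$ first reaches or passes $1/2$, $1$ and $3/2$. Removing these gaps leaves at most four pieces, each of mass below $1/2$. A piece may be a single request. A systematic sample leaves a given piece uncut with probability at least $1/2$, so (b) gives $f(\text{length of the piece})\le2\Phi_U(x)$.

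Now discard all cuts of $S$ other than the singled-out gaps. This can only increase $D_U$. Each resulting run consists of at most seven parts, which are pieces or singled-out gaps not in $S$. By (1),
$$D_U(S)\le7^{d-1}\Big(8\Phi_U(x)+3\max_{g\in U\setminus S}w_g\Big).\qquad\blacksquare$$

### Proof of Lemma 2

Maximize $\sum_gy'_g$ subject to $0\le y'\le1-z$ and to a bound of $B-1+s$ on the $y'$-mass covering each time. The constraint matrix is an interval matrix, and so is totally unimodular. The dual therefore has an integral optimum, whose time variables may be taken in $\{0,1\}$. Hence the optimal value is
$$\min_{Q\subseteq\{1,\dots,T\}}\Big[(B-1+s)|Q|+\sum_{g\in G_Q}(1-z_g)\Big],$$
where $G_Q$ is the set of gaps that cover no time of $Q$. Feasibility of $x$ gives
$$\sum_gy_g\le(B-1)|Q|+\sum_{g\in G_Q}y_g.$$

The times of $Q$ divide $[0,T+1]$ into $|Q|+1$ windows. The gaps lying in these windows partition $G_Q$. Under either hypothesis, the excesses of the windows sum to at most $s|Q|$. The optimal value is therefore at least $\sum_gy_g\ge|G|-K$. Take $x'=1-y'$. $\blacksquare$

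### Proof of Lemma 3

Put $H=|G|-K$. Consider the polytope of vectors $y'\in[0,1]^G$ that satisfy the capacity constraints and vanish wherever $y$ does. It is an integral flow polytope on the nodes $0,\dots,T$, for flows of value $B-1$ from $0$ to $T$. Each permitted gap gives a unit-capacity arc from $g^-$ to $g^+-1$. An *idle* arc from $t-1$ to $t$ carries the capacity unused at time $t$.

Minimize $\omega\cdot y'$ over this polytope subject to $\sum_gy'_g\ge H$, and take an optimal vertex. If it is integral, we are done. Otherwise it lies on an edge of the flow polytope, between kept sets $A_0$ and $A_1$ with $|A_0|<H<|A_1|$. Put $\Gamma=|A_1|-|A_0|$, $\mu=H-|A_0|$ and $\lambda=\mu/\Gamma$. Then
$$(1-\lambda)\omega(A_0)+\lambda\omega(A_1)\le\omega\cdot y.\tag{4}$$
If $\lambda\ge1/2$ or $\omega(A_1)=0$, keep $A_1$. Assume that neither holds.

**Walks.** The two flows differ by one unit around a cycle. View this cycle as a closed continuous walk on the real line. It traverses *added* arcs, those of $A_1\setminus A_0$, to the right. It traverses *removed* arcs, those of $A_0\setminus A_1$, to the left. Idle arcs may be traversed in either direction.

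Give each arc of the cycle a positive duration, of at least $\omega_g$ for an added arc $g$, so that the total is at most $2\omega(A_1)$. Traverse each arc at constant speed.

We will split this walk into closed walks whose steps are portions of these arcs. A step has *gain* $+1$ if it is a whole added arc. It has gain $-1$ if it is all or part of a removed arc, and gain $0$ otherwise. The original walk has gain $\Gamma$.

Any such closed walk yields a kept set $A$. Starting from $A_0$, delete every removed arc that the walk uses, and insert the added arcs that are whole steps. Then $|A|-|A_0|$ is at least the gain, and $\omega(A)-\omega(A_0)$ is at most the duration.

The set $A$ respects capacity. Indeed, the walk crosses a generic point of $(t-1,t)$ equally often in both directions. Each leftward crossing uses either a deleted gap covering $t$ or the idle arc, and no arc accounts for two crossings. If the idle arc is used leftward, then $A_0$ has a free slot at time $t$.

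**Bisection.** By the intermediate value theorem, a closed walk occupies the same position at two instants that are half its duration apart. Splitting there gives two closed walks of half the duration. At most two steps are divided, and each division lowers the total gain by at most one. Retaining the better half therefore preserves at least half of the quantity $\text{gain}+2$. The walk is piecewise linear, so the split is computable in polynomial time.

Bisect $j$ times, where $j$ is the largest integer with $(\Gamma+2)2^{-j}\ge\mu+2$. The final gain is at least $\mu$, and
$$2^{-j}<\frac{2(\mu+2)}{\Gamma+2}\le6\lambda.$$
Thus $|A|\ge H$ and $\omega(A)\le\omega(A_0)+12\lambda\omega(A_1)$. Since $\lambda<1/2$, inequality (4) gives $\omega(A)\le12\,\omega\cdot y$. Take $S=G\setminus A$. $\blacksquare$

## Appendix B: Proof of Theorem 1

### Part (a)

Let $x$ minimize $\Phi$, and apply Lemma 3 with $\omega=w$. By Lemma 1(c), the kept gaps have total weight at most $24\Phi(x)$.

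List all gaps file by file, in time order within each file. Additionally cut every $j$-th gap of the list, where $j=\lceil T/(r+1)\rceil$. Since $|G|<T$, this adds at most $r$ cuts. Every run now has fewer than $j$ gaps. By (1), the damage is at most
$$Tf(1)+24j^{d-1}\Phi(x)\le25j^{d-1}\mathrm{OPT}(B,K).$$

### Part (b)

We reduce from Independent Set. The graph has vertices $0,\dots,m-1$ and a nonempty edge set $E$. We ask for an independent set of size $k$, where $1\le k<m$. For positive integers $L$ and $r$ chosen below, put
$$B=k+2,\qquad \nu=4m^2(r+1),\qquad N=4L|E|\nu.$$

**The string.** There are *steps* $\tau=0,\dots,(N+1)m-1$. Each step has, in order, a *closing* request, an *opening* request and three *carrier* requests. After each of these five comes a request for a file that occurs nowhere else. Thus $T=10(N+1)m$.

For $\tau<Nm$, the *vertex gap* $g_\tau$ joins the opening request of step $\tau$ to the closing request of step $\tau+m$. We call $g(i,u)=g_{im+u}$ the gap of vertex $u$ in *layer* $i$. Divide the $N$ layers into $\nu$ *rounds*. Divide each round into $|E|$ *phases* of $4L$ layers, one phase for each edge.

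A phase for the edge $uu'$ that starts at layer $i$ has its own *edge file*. This file receives both requests of each of the gaps
$$g(i,u),\ g(i+2,u'),\ g(i+4,u),\ \dots,\ g(i+4L-2,u').$$
If one of these closes in step $\tau$ and the next opens in step $\tau'$, then $\tau<\tau'$. The edge file also receives all carrier requests of steps $\tau,\dots,\tau'-1$. Every other vertex gap, every other carrier triple and every remaining request has a file of its own.

Call the gaps that are not vertex gaps *links*. Different edge files have disjoint lifetimes, and the construction has the following properties.

- Each time is covered by at most one link.
- The vertex gaps covering any one time are among $m$ consecutive ones.
- Each of the two links within the carrier triple of step $\tau$ covers a time that is covered by all existing gaps among $g_{\tau-m+1},\dots,g_\tau$.

**Schedules with few misses.** Call a set of vertex gaps *thin* if it contains at most $k$ of any $m$ consecutive ones. A thin set can be kept together with all the links. In particular, keeping the same $k$ vertices in every layer gives $Nk+\Lambda$ hits, where $\Lambda$ is the number of links.

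Consider any feasible schedule, and suppose that it cuts $c$ links. If it keeps more than $k$ of $g_{\tau-m+1},\dots,g_\tau$, then it keeps exactly $k+1$ and cuts both links within the carrier triple of step $\tau$. This happens for at most $c/2$ steps. Deleting at most $c/2$ of its kept vertex gaps therefore leaves a thin set $A$.

Let $A$ have $k-e_i$ gaps in layer $i$, so that $e_i\ge0$. The schedule has at most
$$Nk+\Lambda-\sum_ie_i-c/2$$
hits. Hence $Nk+\Lambda$ is the maximum. A schedule with at most $r$ extra misses satisfies
$$\sum_ie_i+c/2\le r.\tag{5}$$

Let $p_i(u)$ count the gaps of $A$ in layer $i$ whose vertex is at most $u$. Thinness on the indices $im+u+1,\dots,(i+1)m+u$ gives
$$p_{i+1}(u)\le p_i(u)+e_i.$$
Under (5), each sequence $(p_i(u))_i$ has total increase at most $r$ and total decrease at most $k+r$. The vertex set selected by $A$ thus changes at most $m(k+2r)$ times.

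Call a round *clean* if $A$ selects the same $k$ vertices throughout it and no link of its edge files is cut. By (5), the number of rounds that are not clean is at most
$$m(k+2r)+r+2r\le2m^2(r+1)=\nu/2.$$

**If an independent set exists.** Keep its vertices in every layer, and keep all links. This schedule is miss-optimal. The edge file of $uu'$ has all its $u$-gaps or all its $u'$-gaps cut. Every run therefore has length at most $40m$, and
$$\mathrm{OPT}(B,K)\le Tf(40m).\tag{6}$$

**If no independent set exists.** In each clean round, the selected vertices span an edge. All gaps of the corresponding edge file are kept, which gives a run of length at least $L$. Every schedule with at most $r$ extra misses thus has damage at least
$$\nu a_dL^d/2.\tag{7}$$

**Parameters.** By increasing $\gamma$ slightly and decreasing $\varepsilon$, we may assume that $\gamma$ is rational. Put $\kappa=\lceil14/(1-\gamma)\rceil$. Choose a large integer constant $\beta$ with $\gamma\beta$ integral, and set
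$$L=m^{(1-\gamma)\beta},\qquad r=m^{\gamma\beta+\kappa}.$$
Then
$$m^\beta\le T\le50m^3L\nu\le m^{\beta+\kappa+14}.$$
So the reduction is polynomial, and $T^\gamma\le r$.

The ratio of (7) to the bound in (6) is at least $c_fm^{(1-\gamma)(d-1)\beta-d-3}$, where $c_f>0$ depends only on $f$. For large $\beta$, this exceeds $T^{(1-\gamma)(d-1)-\varepsilon}$. A schedule as in the theorem would therefore decide the instance. $\blacksquare$

## Appendix C: Proofs of Lemmas 4–6 and Theorem 2

### Proof of Lemma 4

Fix a window $J$. Its excess is the total size of the pins lying in $J$, minus $v(J)$, minus the reductions on the flank gaps lying in $J$.

Suppose that the pin $g$ of a center $U$ lies in $J$ and that $J\not\subseteq I_U$. Then a whole flank of $U$ lies in $J$. That flank was lowered by at least $\alpha_U\ge\sigma_g$ in total, which cancels the pin. Different centers have different flanks. Hence
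$$e(J)\le\sum_{g\in X}\sigma_g-v(J),$$
where $X$ is the set of pins lying in $J$ whose centers satisfy $J\subseteq I_U$. If $X$ is empty, then $e(J)\le0$. This is always the case when $J$ starts at $0$.

Otherwise, let $g_1\in X$ start first and let $g_2\in X$ end last. Put $I=[g_1^-,g_2^+]\subseteq J$. All of $X$ lies in $I$. If $g_1\ne g_2$, both pins passed (T1) on $I$, so
$$\sum_{g\in X}\sigma_g\le\sigma(I,g_1)+\sigma(I,g_2)\le1+v(I).$$
If $g_1=g_2$, then (T2) gives
$$\sum_{g\in X}\sigma_g\le\sigma_{g_1}+\sigma(I,g_1)\le1+v(I).$$
Since $v(I)\le v(J)$, both cases give $e(J)\le1$. $\blacksquare$

### Proof of Lemma 5

Whether $U$ receives a pin depends only on the marks of gaps lying in $I_U$. For the centers of one file, these windows have disjoint interiors. This proves independence.

The candidates of $U$ have mass at least $1/2$. Indeed, if $\alpha_U=1$, then every gap of $U$ is a candidate. Otherwise $x_h>1/2$, and $h$ is a candidate by (2).

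Fix a candidate $g$. For any other center gap $g'$, let $\xi_{g'}$ indicate that $g'$ is marked. Since $0\le\sigma_{g'}\le1$ and $e^4-1<64$, inequality (2) gives
$$\mathbb E\,e^{4\sigma_{g'}\xi_{g'}}\le1+\frac{x_{g'}\sigma_{g'}(e^4-1)}{64}\le e^{2v_{g'}}.$$
The windows in (T1) form two nested families. For either family, reveal the center gaps other than $g$ in the order in which they enter the windows. The process
$$\exp\Big(\sum_{g'\text{ revealed}}(4\sigma_{g'}\xi_{g'}-2v_{g'})\Big)$$
is a nonnegative supermartingale starting at $1$. A violation of (T1) makes it exceed $e^2$. By the maximal inequality for nonnegative supermartingales, (T1) fails with probability at most $2e^{-2}$.

By (2), $\mathbb E\,\sigma(I,g)\le v(I)/32$. Markov's inequality shows that (T2) fails with probability at most $1/32$. If $v(I)=0$, it never fails. Also, some other candidate of $U$ is marked with probability at most $2/64$.

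These three probabilities sum to less than $1/2$, and none of the events involves the mark of $g$. So with probability at least $x_g/128$, the gap $g$ passes and is the only marked candidate of $U$. These events are disjoint for different $g$. Summing over the candidates gives at least $1/256$. $\blacksquare$

### Proof of Lemma 6

**Length of a stretch.** Consider consecutive complete units of one file, of which $j$ are centers. We claim that their total length is at most $3(5j+4)$ times the largest of their lengths.

Call a unit of the stretch *terminal* if it is among the first two or last two, or if it is within two positions of one of the $j$ centers. There are at most $5j+4$ terminal units. By maximality, every peak is within two positions of a center. A nonterminal unit is therefore not a peak, and it has a neighbor in the stretch that is more than twice as long.

Let each nonterminal unit point to such a neighbor. Following the pointers never reverses direction, and it ends at a terminal unit. The units that lead to a given terminal unit have lengths that at least halve with each position away from it. Together with that unit, they have at most three times its length. This proves the claim.

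**Damage of a run.** Let $S$ be the returned schedule. It cuts every pin. A run that contains a gap is divided by the units into *fragments*, and all fragments except the first and last are whole complete units.

Suppose that the longest fragment belongs to the unit $U$. The centers among the inner fragments are unpinned, so there are at most $N_U$ of them. By the claim, the run is at most $15N_U+14\le29N_U$ times as long as its longest fragment.

That fragment is a run counted by $D_U(S)$, and distinct runs have distinct fragments. The runs without gaps cost at most $f(1)$ per request. From now on, sums range over the files in $M$, and $\Phi_M$ denotes their contribution to $\Phi(x)$. By (1) and Lemma 1(d), their damage is at most
$$\Phi_M+\sum_U(29N_U)^dD_U(S)=O\Big(\Phi_M+\sum_UN_U^d\Phi_U(x)+\sum_{g\notin S}\omega_g\Big).\tag{8}$$
Since $x'\ge z^0$, Lemma 3 gives
$$\sum_{g\notin S}\omega_g\le12\sum_UN_U^d\sum_{g\in U}(1-z^0_g)w_g.\tag{9}$$

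**Expectations.** By Lemma 5, each of the two counts in $N_U$ is at least $j$ with probability at most $(255/256)^j$. Hence $\mathbb EN_U^d=O(1)$. The vector $z^0$ is deterministic. By (8), (9) and Lemma 1(c), it remains to show that
$$\sum_g(1-z^0_g)w_g=O(\Phi_M).$$

Outside the flanks, $1-z_g^0\le2y_g$. On a flank of $U$, we have $1-z^0_g=y_g+\alpha_Ux_g$. Lemma 1(c) bounds all the terms in $y_g$. Each flank has mass below $2$ and length at most $2\operatorname{len}U$, so its remaining terms sum to at most
$$2\alpha_Uf(2\operatorname{len}U)\le2^{d+2}y_hf(\operatorname{len}U).$$
Lemma 1(d) with $S=\emptyset$, followed by Lemma 1(c), gives
$$y_hf(\operatorname{len}U)=O\big(\Phi_U(x)+y_hw_h\big)=O(\Phi_U(x)).$$
Summing over the centers completes the proof. $\blacksquare$

### Proof of Theorem 2

Run the policy on a minimizer $x$ of $\Phi$, with $M$ the set of all files. By Lemmas 2–4, every attempt returns a schedule in $P(B+1,K)$ in polynomial time. By Lemma 6, its expected damage is at most $C\Phi(x)$ for some $C=O(1)$. Repeat until the damage is at most $2C\Phi(x)\le2C\,\mathrm{OPT}(B,K)$. By Markov's inequality, this takes at most two attempts in expectation. $\blacksquare$

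## Appendix D: Proof of Theorem 3

Put $s=2qV=16q^{2d+3}$, and let $q$ be large in terms of $d$. We show that one attempt has two properties:

- it returns a schedule in $P(B+s,K)$ with probability at least $1-1/q$;
- its expected damage, counting a failure as zero, is at most $(1+C/q)\Phi(x)$, where $C=O(1)$.

These imply the theorem. Choose $q=O(1/\varepsilon)$ with $q\ge4(C+1)/\varepsilon$. By Markov's inequality, an attempt returns a feasible schedule with damage at most $(1+\varepsilon)\Phi(x)$ with probability at least
$$1-\frac1q-\frac{1+C/q}{1+\varepsilon}\ge\frac\varepsilon4.$$
We repeat until this happens.

### The case $\sum_gv_g\le V$

A systematic sample on a whole file makes a number of cuts equal to the floor or the ceiling of the file's mass. Decide which files take the ceiling by one systematic sample of the fractional parts of their masses. Then sample each file conditionally on this decision.

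Each file has the law of an ordinary systematic sample, so $\mathbb ED(S)=\Phi(x)$. Moreover, $|S|\le\lceil x(G)\rceil\le K$. Relative to $x$, the load at any time rises by at most $\sum_g|\mathbf 1_S(g)-x_g|$. This sum has mean $2\sum_gv_g\le2V$, so it exceeds $s$ with probability at most $1/q$.

### The case $\sum_gv_g>V$

The variables $X_b(J)$ and $Y_b(J)$ lie in $[0,2q]$ and are independent across blocks. Their means are $(1-\delta)v_b(J)$ and $v_b(J)$, where $v_b(J)$ is the sum of $v_g$ over the gaps of $b$ lying in $J$. Releases in step (III) only lower $z$. Hence
$$e(J)\le\sum_b\big(X_b(J)-Y_b(J)\big).\tag{10}$$

**Feasibility.** Only pins contribute positively to an excess. If a window contains a pin, move its right endpoint back to the latest end of a pin lying in it. This does not decrease its excess. The block of that pin was not released, so (3) fails for the shortened window. By (10), every window therefore has excess at most $V+2q$.

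For $J=[0,T+1]$, put $v^*=\sum_bv_b(J)$. The choice of separators gives $v^*\ge V/2$. The right side of (10) has mean $-\delta v^*$. Its variance is at most $4qv^*$, because $(X_b-Y_b)^2\le2q(X_b+Y_b)$. By Chebyshev's inequality, the attempt fails with probability at most
$$\frac{4q}{\delta^2v^*}\le\frac1q.$$
Otherwise, condition 2 of Lemma 2 supplies $x'$. The final schedule uses at most $2V+4q+1\le s$ spare slots.

**Probability of release.** Fix a block $b$, its sample $S_b$, and a gap $g\in S_b$. The windows ending at $g^+$ are nested. Write $X$, $Y$ and $\bar v$ for the sums of $X_{b'}$, $Y_{b'}$ and $v_{b'}$ over $b'\ne b$. Each sum is nondecreasing in the window.

For an integer $k\ge0$, consider those windows with $k\le\bar v(J)<k+1$, if there are any. Let $J_0$ be the smallest and $J_1$ the largest. If one of them satisfies (3), then $X(J_1)-Y(J_0)>V$. The mean of this difference is at most $1-\delta k$. So one of the two variables deviates from its mean, in the direction that increases the difference, by at least
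$$t_k=(V-1+\delta k)/2.$$
Each variable has variance at most $2q(k+1)$, and $k+1\le2t_k/\delta$. Bernstein's inequality bounds the probability of each deviation by
$$\exp\Big(-\frac{t_k^2}{4q(k+1+t_k)}\Big)\le\exp\Big(-\frac{\delta t_k}{12q}\Big).$$
The sum over $k$ and over both deviations is $O\big(q^{2d+1}e^{-q^{d+1}/4}\big)$. For large $q$, this is at most $\delta/(2q)$. Since $|S_b|\le2q$, and step (II) releases $b$ with probability $\delta$, we obtain
$$\Pr[b\text{ is released}\mid S_b]\le2\delta.\tag{11}$$

**Settled segments.** A settled segment is either a run of some $S_b$ or a file with a single request. Further cuts cannot increase its damage. Different blocks share no request. By Lemma 1(b), the settled segments therefore have expected total damage at most $\Phi(x)$.

**Unsettled segments.** Let $\Psi$ be their fractional damage under $z$. Since $x'\ge z$, Lemmas 1(a) and 6 bound their conditional expected damage by $O(\Psi)$. It remains to prove that $\mathbb E\Psi=O(\Phi(x)/q)$.

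Evaluate $\Psi$ by taking a systematic sample of $z$ on each original file. This sample agrees with $S_b$ on every unreleased block. It also makes a cut in every separator, since separators have $z$-mass at least $1$. Each run therefore has at most three fragments, lying in a separator, a block and another separator.

In an unsettled segment, a fragment in an unreleased block must touch a separator. It then lies within the unit next to that separator. Indeed, either that unit is complete and is cut by $S_b$, or it ends the file. A run without gaps in an unsettled segment is a run of a separator or of a released block. By (1),
$$\Psi\le3^{d-1}\Big(\sum_{U\text{ a separator}}\Phi_U(x)+\sum_b\sum_{\substack{U\subseteq b\text{ next to}\\\text{a separator}}}D_U(S_b)+\sum_{b\text{ released}}\Phi_b(z)\Big).\tag{12}$$
By the choice of separators and Lemma 1(b)–(c), the first two sums have expectation $O(\Phi(x)/q)$.

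A block has at most $q$ units, so (1) and Lemma 1(b) give $\Phi_b(z)\le q^{d-1}\sum_{U\subseteq b}\Phi_U(z)$. On a released block, $1-z_g\le y_g+\mathbf 1[g\notin S_b]$. Apply Lemma 1(d) to a systematic sample of $z$, and bound the maximum there by a sum. This gives
$$\Phi_b(z)\le O(q^{d-1})\sum_{U\subseteq b}\Big(\Phi_U(x)+\sum_{g\in U}\big(y_g+\mathbf 1[g\notin S_b]\big)w_g\Big).$$
The right side depends on the random choices only through $S_b$. By Lemma 1(c), its mean is $O(q^{d-1})\sum_{U\subseteq b}\Phi_U(x)$. By (11), the last sum in (12) therefore has expectation
$$O(\delta q^{d-1})\,\Phi(x)=O(\Phi(x)/q).$$
Both properties of an attempt now hold, and Theorem 3 follows. $\blacksquare$
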